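# PROJECTION-BASED APPROXIMATION OUTSIDE $L^2$ AND THE ROLE OF EQUAL SPACING

Claude

*Autonomous unpublished manuscript*

Least-squares fitting under Gaussian measure controls mean squared error and need not control anything stronger. Polynomial fits to a Lipschitz function can diverge exponentially fast in $L^q$ for every $q>2$. Do the ridge function fits studied by Donoho and Johnstone share this defect? Does the answer depend on the directions?

We answer both questions in the plane. With $n$ equally spaced directions, the fit has $L^q$ operator norm of exact order $n^{|1-2/q|}$, for $1<q<\infty$. Averaging over the orientation of the directions makes the norm bounded. Exact $L^q$ rates for angularly smooth functions follow. In particular, the fit to a Lipschitz function converges in mean square under every nondegenerate Gaussian distribution. Uneven spacing destroys this stability: independent uniform directions give a norm at least $e^{c\sqrt n}$, and a nonuniform limiting distribution gives at least $e^{cn}$.

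## 1. Introduction

Projection pursuit regression [Friedman and Stuetzle (1981)] approximates a function by a sum of ridge functions. In the plane these sums are

$$\sum_{j=1}^n g_j(x\cos\theta_j+y\sin\theta_j),\tag{1.1}$$

where the directions $\Theta=\{\theta_1,\dots,\theta_n\}$ are distinct modulo $\pi$. Let $\Phi$ be standard Gaussian measure on $\mathbb R^2$. Let $R_\Theta$ be the orthogonal projection of $L^2(\Phi)$ onto the closed span of the sums (1.1), with arbitrary square integrable profiles $g_j$. When $\theta_j=j\pi/n$ we write $R_n$.

Donoho and Johnstone (1989), hereafter DJ, computed $R_n$ explicitly and showed that it approximates angularly smooth functions unusually well. They also cautioned that $L^2$ error is a weak criterion: Hermite series misbehave in other norms, and ridge approximants show ripples. This suggests a question that does not seem to have been taken up. *How does the least-squares ridge fit behave in $L^q(\Phi)$ when $q\ne2$?*

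An example shows what can go wrong. Let $\Pi_m$ be the least-squares fit by polynomials of degree at most $m$, and take $f=|x\cos1+y\sin1|$. The coefficient of $f$ on the normalized Hermite polynomial $H_m/\sqrt{m!}$ has order $m^{-5/4}$ for even $m$. A monic polynomial of degree $m$ has norm at least $v^{m/2}\sqrt{m!}$ under $N(0,v)$. Hence

$$\|\Pi_mf\|_{L^2(N(0,vI))}\ge c(v)\,m^{-5/4}v^{m/2}.$$

So the fits diverge if the predictors are given any variance $v>1$. By Hölder's inequality they also diverge exponentially in every $L^q(\Phi)$, $q>2$. The failure of Hermite series for $q\neq 2$ goes back to Pollard (1948).

Since $R_n$ reproduces all polynomials of degree less than $n$, one might expect it to fail in the same way. It does not. Throughout the paper,

$$1<q<\infty,\qquad \alpha=\alpha(q)=|1-2/q|,$$

and $\|\cdot\|_q$ denotes the $L^q(\Phi)$ norm of a function or an operator. Let $\bar R_n$ be the average of the fits with directions $\varphi+j\pi/n$ over a uniformly distributed angle $\varphi$.

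**THEOREM 1.1.** *For all $n\ge1$, $\ \|R_n\|_q\asymp n^{\alpha}$ and $\|\bar R_n\|_q\le C$.*

In particular, $\bar R_nf\to f$ in $L^q(\Phi)$ for every $f\in L^q(\Phi)$.

To state rates, let $\mathcal N=-\Delta+xD_x+yD_y$, let $D_\theta$ be the angular derivative, and put

$$\mathcal L=I+\mathcal N-D_\theta^2,\qquad \mathscr A^p_q=\{\mathcal L^{-p/2}g:\|g\|_q\le1\}.$$

For $q=2$ and integer $p$, this is a ball in DJ's space $\mathscr A_{pp}$ of functions with $p$ Cartesian and $p$ angular derivatives.

**THEOREM 1.2.** *For every $p>0$,*

$$\sup_{f\in\mathscr A^p_q}\|f-R_nf\|_q\asymp n^{\alpha-p},\qquad \sup_{f\in\mathscr A^p_q}\|f-\bar R_nf\|_q\asymp n^{-p}.$$

Because $\alpha<1$, one derivative suffices for all $q$ at once.

**COROLLARY 1.3.** *If $f$ is Lipschitz, then $R_nf\to f$ in $L^q(\Phi)$ for every $q<\infty$, and in $L^2(\mu)$ for every nondegenerate Gaussian measure $\mu$ on $\mathbb R^2$.*

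In DJ, equal spacing serves mainly to make the normal equations solvable. Outside $L^2$ it has a much larger effect.

**THEOREM 1.4.** *For every set $\Theta$ of $n$ directions and every integer $k\ge1$,*

$$\|R_\Theta\|_q\ge c\,n^{-2}\exp\Big\{\frac{\alpha^{k+1}}{36k}\Big|\sum_{j=1}^ne^{2ik\theta_j}\Big|\Big\}.\tag{1.2}$$

*If $q>2$, the same lower bound holds for $\sup_{f\in\mathscr A^p_q}\|f-R_\Theta f\|_q$, with $n^{-2}$ replaced by $n^{-C(p)}$.*

By Weyl's criterion, the norm can be $e^{o(n)}$ for some $q\ne2$ only if the directions become uniformly distributed. For independent uniform directions, the sum in (1.2) has order $\sqrt n$ in probability. Table 1 collects these conclusions.

TABLE 1. *Growth of the $L^q(\Phi)$ norm of the least-squares fit, $q\neq2$.*

| Method | Norm |
|---|---|
| Polynomials of degree $n$ | at least $e^{cn}$ |
| $n$ directions with a nonuniform limiting distribution | at least $e^{cn}$ |
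| $n$ independent uniform directions | at least $e^{c\sqrt n}$, with probability near 1 for small $c$ |
| $n$ equally spaced directions | of order $n^{\alpha}$ |
| The same, averaged over orientation | bounded |

*Contents.* Section 2 splits $R_n$ into pieces that shift angular frequency by multiples of $2n$. The piece with no shift is $\bar R_n$. Section 3 shows that the shifts are local forms of powers of the Beurling transform. Section 4 bounds $\bar R_n$ by continuing DJ's random walk probabilities to complex degree. Sections 5 and 6 deduce Theorems 1.1 and 1.2, and Section 7 proves Theorem 1.4. Sections 8 and 9 discuss limitations and related work.

We write $z=x+iy=re^{i\theta}$ and allow complex-valued functions. Operators are first defined on polynomials, which are dense in $L^q(\Phi)$. The conjugate exponent of $q$ is $q'$. Positive constants $c$ and $C$, including those implicit in $\asymp$, depend only on $q$ and $p$ unless indicated.

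## 2. The ridge fit in the $J_{kl}$ basis

This section recalls the formulas of DJ and some standard operator bounds.

### 2.1. Projection formulas

The orthogonal polynomial $J_{kl}$ has leading term $\bar z^kz^l$, degree $m=k+l$ and angular frequency $\nu=l-k$. It is $e^{i\nu\theta}$ times a real function of $r$ that is symmetric in $k,l$. Let $P_\varphi$ be conditional expectation given $x\cos\varphi+y\sin\varphi$. From Section 4 of DJ,

$$\sum_{k,l}\frac{s^kt^l}{k!\,l!}J_{kl}=e^{s\bar z+tz-2st},\qquad \|J_{kl}\|_2^2=2^mk!\,l!,\tag{2.1}$$

$$D_zJ_{kl}=lJ_{k,l-1},\quad D_{\bar z}J_{kl}=kJ_{k-1,l},\quad P_\varphi J_{kl}=e^{i\nu\varphi}H_m(x\cos\varphi+y\sin\varphi).\tag{2.2}$$

Put $e_{m\nu}=J_{kl}/\|J_{kl}\|_2$, and $e_{m\nu}=0$ if $|\nu|>m$. For the simple symmetric random walk $S_m$, let

$$b_{m\nu}=\Pr(S_m=\nu),\qquad [b_{m\nu}]=\Pr(S_m\equiv\nu \bmod 2n).$$

If $0\le k\le\min(\mu,m)$, and $k,\mu,m$ have the same parity, then

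$$\frac{b_{m\mu}}{b_{mk}}=\prod_{a=k+1,k+3,\dots,\mu-1}\frac{m+1-a}{m+1+a}\le\exp\Big\{-\frac{\mu^2-k^2}{2(m+1)}\Big\}.\tag{2.3}$$

By (2.2), $P_\varphi$ preserves degree and $\langle P_\varphi e_{m\nu},e_{m\nu'}\rangle=\sqrt{b_{m\nu}b_{m\nu'}}\,e^{i(\nu-\nu')\varphi}$. Put $P=\sum_{j=1}^nP_{j\pi/n}$. On each block with $m$ and $\nu \bmod 2n$ fixed, $P$ is $n[b_{m\nu}]$ times an orthogonal projection of rank one. Since $P$ and $R_n$ have the same null space,

$$R_n=\sum_{j\in\mathbb Z}R^{(j)},\qquad R^{(j)}e_{m\nu}=\frac{\sqrt{b_{m\nu}\,b_{m,\nu+2nj}}}{[b_{m\nu}]}\,e_{m,\nu+2nj}.\tag{2.4}$$

This is DJ's Lemma 6.2. Averaging over rotations leaves only $j=0$, so

$$\bar R_ne_{m\nu}=\frac{b_{m\nu}}{[b_{m\nu}]}e_{m\nu}.\tag{2.5}$$

### 2.2. Operator bounds

We have $\mathcal Ne_{m\nu}=me_{m\nu}$. The semigroup $T_t=e^{-t\mathcal N}$ and the rotations $U_\varphi e_{m\nu}=e^{i\nu\varphi}e_{m\nu}$ are contractions on all the spaces from $L^1$ to $L^\infty$. For $1<q<\infty$ the semigroup is bounded analytic [Stein (1970)]. Thus

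$$\|\mathcal NT_u\|_q\le C/u,\qquad \|T_u-T_{u+t}\|_q\le Ct/u.\tag{2.6}$$

Let $Q_J$ retain the angular frequencies in $J\subset\mathbb Z$. Apply the vector-valued M. Riesz theorem [Zygmund (1959), Chapter XV] on each circle about the origin. For arbitrary intervals $J_i$ this gives

$$\Big\|\Big(\sum|Q_{J_i}f_i|^2\Big)^{1/2}\Big\|_q\le C\Big\|\Big(\sum|f_i|^2\Big)^{1/2}\Big\|_q.\tag{2.7}$$

Given $q$, fix $q_1\in(1,\infty)$ and $\vartheta\in(0,1)$ with $1/q=\vartheta/2+(1-\vartheta)/q_1$. We shall repeatedly use the Riesz–Thorin bound, together with an identity for the exponents:

$$\|K\|_q\le\|K\|_2^{\vartheta}\|K\|_{q_1}^{1-\vartheta},\qquad \alpha(q)=(1-\vartheta)\alpha(q_1).\tag{2.8}$$

Discrete Fourier inversion gives $n[b_{m\nu}]=\sum_{|j|<n/2}e^{i\nu j\pi/n}\cos^m(j\pi/n)$ for $m\ge1$. So, on functions of mean zero,

$$P=R_n(I+Y),\qquad Y=\sum_{0<|j|<n/2}U_{j\pi/n}T_{t_j},\qquad t_j=-\log\cos\frac{j\pi}n\ge\frac{4j^2}{n^2}.\tag{2.9}$$

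The next lemma lets us ignore small $n$. Its argument is the one behind Meyer's (1984) multiplier theorem.

**LEMMA 2.1.** *For each fixed $n$, $R_n$ and $\bar R_n$ are bounded on $L^q(\Phi)$.*

PROOF. The finite-rank operator $\Pi_M$ is bounded on $L^q(\Phi)$ and $L^{q_1}(\Phi)$. Put $E=I-\Pi_M$. By (2.8), $\|T_uE\|_q\le C(M)e^{-\vartheta Mu}$. Hence $\|Y^\ell E\|_q\le C(M)(ne^{-\vartheta M/n^2})^\ell$. For large $M$ the series in $R_n=R_n\Pi_M+P\sum_{\ell\ge0}(-Y)^\ell E$ therefore converges. Finally, $\|\bar R_n\|_q\le\|R_n\|_q$. □

## 3. Shifts of angular frequency

Comparison of (2.4) and (2.5) leads to the operators

$$V_Ne_{m\nu}=\sqrt{b_{m,\nu+2N}/b_{m\nu}}\;e_{m,\nu+2N},\qquad N\ge1,\quad \nu\ge-N.$$

They have a description that does not involve Gaussian measure. Let $\mathcal B$ be the Fourier multiplier on $\mathbb C$ with symbol $\zeta/\bar\zeta$, the conjugate of the Beurling transform. Dragičević, Petermichl and Volberg (2006) proved that, for Lebesgue measure,

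$$\|\mathcal B^N\|_{L^q(\mathbb R^2)\to L^q(\mathbb R^2)}\le CN^\alpha.\tag{3.1}$$

See also Carbonaro, Dragičević and Kovač (2023), Theorem 1.1.

**LEMMA 3.1.** *If the angular frequencies of a polynomial $f$ are all at least $-N$, then $\|V_Nf\|_q\le CN^\alpha\|f\|_q$.*

PROOF. If $f=J_{kl}$, put $u=l!\,J_{k,l+N}/(l+N)!$. By (2.1) and (2.2),

$$D_z^Nu=f,\qquad D_{\bar z}^Nu=V_Nf.\tag{3.2}$$

By linearity, every $f$ in the lemma satisfies (3.2) for a polynomial $u$ with nonnegative frequencies. We claim that, for any disc $\mathbb D$ centered at $0$,

$$D_{\bar z}^Nu=\mathcal B^N(1_{\mathbb D}D_z^Nu)\quad\text{on }\mathbb D.\tag{3.3}$$

It suffices to treat $u$ of a single frequency $s\ge0$. Let $\tilde u=u$ on $\mathbb D$, and outside $\mathbb D$ let

$$\tilde u=\sum_{j=0}^{N-1}c_jz^j\bar z^{\,j-s}=e^{is\theta}\sum_{j=0}^{N-1}c_jr^{2j-s}.$$

Distinct powers of $r$ have nonzero Wronskian, so the $c_j$ can be chosen to make $\tilde u\in C^{N-1}$. Its distributional derivatives of order $N$ are then the piecewise ones. In particular, $D_z^N\tilde u=1_{\mathbb D}D_z^Nu$.

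Outside $\mathbb D$, the operator $D_{\bar z}^N$ annihilates the terms with $j\ge s$. It maps the others to functions homogeneous of degree $2j-s-N\le-2$. Thus $D_z^N\tilde u$ and $D_{\bar z}^N\tilde u$ both lie in $L^2(\mathbb R^2)$. Since $\tilde u$ is tempered, taking Fourier transforms gives $D_{\bar z}^N\tilde u=\mathcal B^ND_z^N\tilde u$. This proves (3.3).

By (3.1)–(3.3),

$$\int_{|z|<\rho}|V_Nf|^q\,dx\,dy\le (CN^\alpha)^q\int_{|z|<\rho}|f|^q\,dx\,dy$$

for every $\rho>0$. Integrate against $\rho e^{-\rho^2/2}d\rho$. □

## 4. The averaged fit

This section proves that $\|\bar R_n\|_q\le C$. The first part gives a multiplier criterion, which asks for analyticity in the degree and bounded variation in the frequency. The second verifies it for (2.5). The main point is that $\Pr(S_m\equiv\nu \bmod 2n)$ suffers no serious cancellation when $m$ is complex.

### 4.1. A multiplier criterion

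Fix $\pi\alpha/2<\omega'<\omega<\pi/2$, and put

$$\Sigma(\rho)=\{w:|\arg w|<\omega,\ |w|>\rho\},\qquad \Sigma'=\{w\ne0:|\arg w|<\omega'\}.$$

For a sequence indexed by an interval of integers, let

$$\|F\|_V=\sup_\nu|F_\nu|+\sum_\nu|F_{\nu+2}-F_\nu|.$$

This norm is submultiplicative.

We use two published results about $A=I+\mathcal N$. Since $e^{-tA}$ is a symmetric contraction semigroup, $A$ has a bounded $H^\infty$ functional calculus on $L^q(\Phi)$ in every sector of half-angle greater than $\pi\alpha/2$ [Cowling (1983)]. Theorem 4.4 of Kalton and Weis (2001), with the bound given in its proof, then yields the following. Suppose that $F(w)$, $w\in\Sigma'$, is a holomorphic family of operators commuting with $A$, and that

$$\Big\|\Big(\sum|F(w_i)f_i|^2\Big)^{1/2}\Big\|_q\le B\Big\|\Big(\sum|f_i|^2\Big)^{1/2}\Big\|_q\tag{4.1}$$

for all finite choices of $w_i$ and $f_i$. Then $\|F(A)\|_q\le CB$.

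**LEMMA 4.1.** *There is $\varepsilon=\varepsilon(q)\in(0,1/4]$ with the following property. Let $E$ be the projection onto the span of some of the $e_{m\nu}$, all having $m\ge M>0$. Let the functions $F_\nu$ be holomorphic on $\Sigma(2\varepsilon M)$, with $\|F(w)\|_V\le B$ there. Then the operator $e_{m\nu}\mapsto F_\nu(m+1)Ee_{m\nu}$ has $L^q(\Phi)$ norm at most $CB\|E\|_{q_1}$.*

PROOF. First let $G$ be a holomorphic sequence with $\|G(w)\|_V\le B$ on all of $\Sigma'$. Summation by parts expresses $\sum_{|\nu|\le N}G_\nu(w)Q_{\{\nu\}}$ as a combination of operators $Q_J(I\pm U_\pi)/2$, with $J$ an interval. The coefficients have absolute sum at most $CB$. So (2.7) and convexity give (4.1) with constant $CB$, uniformly in $N$. Hence the operator $G(A):e_{m\nu}\mapsto G_\nu(m+1)e_{m\nu}$ has norm at most $CB$.

Now put $\delta=\sin(\omega-\omega')$, $\varepsilon=\vartheta\delta/4$ and $\rho=2\varepsilon M$. Define $G_j(w)=w^jF^{(j)}(w+\rho)/j!$. Cauchy's formula gives $\|G_j(w)\|_V\le B\delta^{-j}$ on $\Sigma'$. Taylor's formula gives $F(w)=\sum_{j\ge0}(-\rho/w)^jG_j(w)$ for real $w\ge M$. The operator in the lemma is therefore

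$$\sum_{j\ge0}(-\rho)^jG_j(A)A^{-j}E.$$

By (2.8), $\|e^{-tA}E\|_q\le\|E\|_{q_1}e^{-\vartheta Mt}$. Integration in $t$ gives $\|A^{-j}E\|_q\le\|E\|_{q_1}(\vartheta M)^{-j}$. Thus the $j$th term has norm at most $CB\|E\|_{q_1}2^{-j}$. □

### 4.2. The random walk at complex times

Following (2.3), define

$$\beta_a=\frac{w-a}{w+a},\qquad B_{k\mu}=\beta_{k+1}\beta_{k+3}\cdots\beta_{\mu-1},\qquad B_{kk}=1.$$

For $0\le k\le n$ and $j\in\mathbb Z$, put

$$L_j(k)=B_{k,|k+2nj|},\qquad Z(k)=\sum_jL_j(k),\qquad d_{\pm(k+2nj)}(w)=\frac{L_j(k)}{Z(k)}.$$

This defines $d_\nu$ for every $\nu\in\mathbb Z$. By (2.3) and (2.5), $\bar R_ne_{m\nu}=d_\nu(m+1)e_{m\nu}$.

**LEMMA 4.2.** *There are $\rho_0$ and $n_0$, depending only on $q$, such that for $n\ge n_0$:*

(a) *$(d_\nu)_{\nu\in\mathbb Z}$ is holomorphic on $\Sigma(\varepsilon n)$, with $V$-norm at most $C$;*

(b) *$(d_\nu)_{|\nu|\le n/2}$ is holomorphic on $\Sigma(\rho_0)$, with $V$-norm at most $C$.*

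PROOF. In this proof $r=|w|$ and $\kappa=\cos\omega$. We take $\rho_0$ and $n_0$ large enough that $\kappa r\ge16$ throughout. The identity $1-|\beta_a|^2=4a\operatorname{Re}w/|w+a|^2$ gives

$$|\beta_a|\le\exp\{-\tfrac12\kappa\min(a/r,r/a)\}.\tag{4.2}$$

Retaining only the factors with $a\ge r$, we obtain

$$|B_{k\mu}|\le\Big(\frac{\max(k,r)+2}{\mu}\Big)^{\kappa r/4}.\tag{4.3}$$

In particular, the series for $Z(k)$ converges locally uniformly in $w$.

For $k+2\le n$, the difference $L_j(k+2)-L_j(k)$ equals

$$\begin{cases}B_{k+2,\mu}(\beta_{\mu+1}-\beta_{k+1}),&\mu=2nj+k,\ \ j\ge1,\\ B_{k+2,\mu}(1-\beta_{k+1}\beta_{\mu+1}),&\mu=2n|j|-k-2,\ \ j\le-1.\end{cases}$$

In both cases, and with either choice of sign,

$$|L_j(k+2)-L_j(k)|\le|B_{k+2,\mu}|\,\big(|1\pm\beta_{k+1}|+|1\pm\beta_{\mu+1}|\big).\tag{4.4}$$

(1) *Upper bounds for $r>\varepsilon n$.* Put $\tau=n^2/r$. We first show that

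$$|B_{k\mu}|\le C(1+\mu^2/r)^{-2},\qquad k\le n,\quad\mu\ge2n.\tag{4.5}$$

If $\mu\le4r/\varepsilon$, then (4.2) gives $|B_{k\mu}|\le e^{-c(\mu^2-k^2)/r}$, which suffices. Otherwise $h=\varepsilon\mu/(2r)>2$, and (4.3) gives

$$|B_{k\mu}|\le h^{-\kappa r/4}\le h^{-4}2^{4-\kappa r/4}\le C(h^2r)^{-2}.$$

Since $\mu^2/r=4h^2r/\varepsilon^2$, this proves (4.5).

For $j\ne0,-1$, the relevant values of $\mu$ satisfy $\mu\ge2n$ and $n|j|\le\mu\le3n|j|$. Also $|1-\beta_a|\le2a/r$. Summing (4.4) over $k$ gives

$$\|L_j\|_V\le C\frac{1+\tau|j|}{(1+\tau j^2)^2}\le\frac C{1+\tau j^2},\qquad \sum_{j\ne0,-1}\|L_j\|_V\le C\tau^{-1/2}.\tag{4.6}$$

The term $L_0$ equals 1. The term $L_{-1}$ need not be small, but its factors have $a\le2n$, and so

$$\frac{|1-\beta_a|}{1-|\beta_a|}\le\frac{|w+a|}{\operatorname{Re}w}\le K:=\frac{1+2/\varepsilon}{\kappa}.$$

The set $\{\beta:|1-\beta|\le K(1-|\beta|)\}$ is closed under multiplication, because $|1-\beta\beta'|\le|1-\beta|+|\beta||1-\beta'|$. It follows that

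$$|L_{-1}(k+2)-L_{-1}(k)|\le K\big(|L_{-1}(k+2)|-|L_{-1}(k)|\big).$$

These bounds telescope, so $\|L_{-1}\|_V\le C$. It also follows that

$$|1+L_{-1}|\ge\max\{1-|L_{-1}|,\ 2-K(1-|L_{-1}|)\}\ge\frac2{K+1}.\tag{4.7}$$

Altogether,

$$\|Z\|_V\le\sum_j\|L_j\|_V\le C(1+\tau^{-1/2}).\tag{4.8}$$

(2) *A matching lower bound for $r>\varepsilon n$.* We claim that

$$|Z(k)|\ge c(1+\tau^{-1/2}).\tag{4.9}$$

Fix a large constant $\tau_0$. For $\tau\ge\tau_0$, the claim follows from (4.6) and (4.7).

For $\tau\le1/\tau_0$, introduce

$$\phi_\nu=\frac1\pi\int_{-\pi/2}^{\pi/2}(\cos\theta)^{w-1}e^{i\nu\theta}\,d\theta=\phi_{-\nu}.$$

Integrating the derivative of $(\cos\theta)^we^{i(\nu+1)\theta}$ shows that $\phi_{\nu+2}=\beta_{\nu+1}\phi_\nu$ for $\nu\ge0$. Poisson summation then gives

$$\phi_kZ(k)=\sum_j\phi_{k+2nj}=\frac1n\sum_{|j|<n/2}\Big(\cos\frac{j\pi}n\Big)^{w-1}e^{ikj\pi/n}.$$

In the last sum the term $j=0$ equals 1. The others contribute at most $\sum_{j\ne0}e^{-cj^2/\tau}\le1/2$ in modulus. Since $|\phi_k|\le Cr^{-1/2}$, we get $|Z(k)|\ge c\sqrt r/n=c\tau^{-1/2}$.

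Finally, let $1/\tau_0\le\tau\le\tau_0$. Then $u=n^2/w$ lies in a fixed compact subset of the open right half-plane, and $\xi=k/n\in[0,1]$. For fixed $j$, the expansion $\log\beta_a=-2a/w+O(a^3/r^3)$ gives

$$L_j(k)=\exp\{-2u(j^2+j\xi)+O_j(n^{-2})\}.$$

By (4.6) we may sum over $j$. Thus, uniformly as $n\to\infty$, $Z(k)$ differs by $o(1)$ from

$$\sum_je^{-2u(j^2+j\xi)}=\prod_{\ell\ge1}(1-e^{-4\ell u})(1+e^{-2(2\ell-1+\xi)u})(1+e^{-2(2\ell-1-\xi)u}).$$

This is Jacobi's triple product. Every exponential on the right has modulus less than 1, except when $\ell=\xi=1$, where the last factor equals 2. So the product has no zeros, and by compactness its modulus is bounded below. This proves (4.9) for large $n$.

Now (4.8) and (4.9) give $\|1/Z\|_V\le C(1+\tau^{-1/2})^{-1}$. The intervals $\pm(2nj+[0,n])$ cover $\mathbb Z$, so

$$\|d\|_V\le C\|1/Z\|_V\sum_j\|L_j\|_V\le C.$$

This is part (a).

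(3) *The range $\rho_0<r\le\varepsilon n$.* Restrict all sequences to $0\le k\le n/2$. For $j\ne0$ the relevant values of $\mu$ are at least $3n|j|/2$. Also $k+r+4\le n$ for large $n$. By (4.3), both $|L_j(k)|$ and the factor $|B_{k+2,\mu}|$ in (4.4) are at most

$$\frac{k+r+4}n\Big(\frac2{3|j|}\Big)^{\kappa r/4}.$$

Use the plus sign in (4.4), with $|1+\beta_a|\le4r/(r+a)$. This gives

$$\sum_{j\ne0}\|L_j\|_V\le Cr\sum_{j\ne0}\Big(\frac2{3|j|}\Big)^{\kappa r/4}\le\frac12$$

if $\rho_0$ is large. Hence $\|1/Z\|_V\le2$. Since $d_\nu=1/Z(|\nu|)$ for $|\nu|\le n/2$, this and part (a) prove (b). □

PROOF THAT $\|\bar R_n\|_q\le C$. By Lemma 2.1 we may take $n$ large. Put $Q=Q_{[-n/2,n/2]}$.

To bound $\bar R_n(I-Q)$, use Lemmas 4.1 and 4.2(a), with $E=I-Q$ and $M=n/2$. Here $\|E\|_{q_1}\le C$ by (2.7).

Next fix an integer $M\ge\rho_0/(2\varepsilon)$. To bound $\bar R_nQ(I-\Pi_M)$, use Lemmas 4.1 and 4.2(b), with $E=I-\Pi_M$ and $F_\nu=d_\nu1_{|\nu|\le n/2}$. The remaining part is $\bar R_nQ\Pi_M$, which equals $Q\Pi_M$ once $n>M$. □

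## 5. The norm of the equispaced fit

We now complete the proof of Theorem 1.1. At degrees well above $n^2$ the ridge directions barely interact, and $R_n$ is close to the simple sum $P$. At lower degrees only the first few shifts in (2.4) matter. The semigroup at time $t=n^{-2}$ separates the two ranges.

**LEMMA 5.1.** *For $0<\eta\le1$ and $j\in\mathbb Z$,*

$$\|R^{(j)}T_{\eta^2/n^2}\|_q\le Cn^\alpha(1+|j|)e^{-\vartheta\eta|j|}.$$

PROOF. The case $j=0$ is Section 4. Let $j\ge1$ and $N=nj$. By (2.4) and (2.5),

$$X:=R^{(j)}Q_{[-N,\infty)}=V_NQ_{[-N,\infty)}\bar R_n.$$

Lemma 3.1 and Section 4 give $\|X\|_q\le CN^\alpha$ for every $q$. By duality the same bound holds for $X^*$.

The reflection $\sigma f(z)=f(\bar z)$ takes $e_{m\nu}$ to $e_{m,-\nu}$. The symmetry of (2.4) gives

$$R^{(j)}=X+\sigma X^*\sigma Q_{(-\infty,-N)},\qquad R^{(-j)}=\sigma R^{(j)}\sigma.$$

Thus $\|R^{(j)}\|_q\le C(n|j|)^\alpha$ for all $j\ne0$ and all $q$.

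In $L^2$ there is also decay in $j$. One of $|\nu|$ and $|\nu+2nj|$ is at least $n|j|$, while their residue class contains a point of $[-n,n]$. By (2.3),

$$\|R^{(j)}T_{\eta^2/n^2}\|_2\le\sup_m\exp\Big\{-\frac{n^2(j^2-1)}{4(m+1)}-\frac{\eta^2m}{n^2}\Big\}\le e^{2-\eta|j|}.$$

Apply (2.8). □

PROOF OF THE UPPER BOUND IN THEOREM 1.1. With $t=n^{-2}$, put

$$K=I-\sum_{0<|j|<n/2}U_{j\pi/n}(T_{t_j-t}-T_{t_j}).$$

By (2.6) and (2.9), the $j$th term has norm $O(j^{-2})$. So $\|K\|_q\le C$. Since $(I+Y)(I-T_t)=I-T_tK$, formula (2.9) yields

$$P(I-T_t)=R_n(I-T_tK)=(I-T_tK)R_n.\tag{5.1}$$

Hence $\|P(I-T_t)\|_2\le C$. On $L^1$ and $L^\infty$ the same operator has norm at most $2n$. Interpolation gives $\|P(I-T_t)\|_q\le Cn^\alpha$.

Summing Lemma 5.1 over $j$ gives $\|R_nT_t\|_q\le Cn^\alpha$. The result follows from $R_n=P(I-T_t)+R_nT_tK$. □

The lower bound comes from the streaks that the fit attaches to a narrow bump. Let $f_s$ be the density of $N(0,(1-e^{-2s})I)$ with respect to $\Phi$. Then $T_uf_s=f_{s+u}$.

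**LEMMA 5.2.** *There is an absolute constant $\eta\in(0,1)$ such that, for $s=\eta^2/n^2$ and $q\le2$,*

$$\|f_s\|_q\le Cn^{1-\alpha},\qquad\|R_nf_s\|_q\ge cn.$$

PROOF. The first bound follows from $\|f_s\|_1=1$ and $\|f_s\|_\infty\le C/s$.

The function $P_\varphi f_s$ is the corresponding one-dimensional density, evaluated at $x\cos\varphi+y\sin\varphi$. On the annulus $1\le|z|\le2$, therefore,

$$Pf_{s+t}\le Cn\sum_{j=1}^n\exp\{-cn^2\cos^2(\theta-j\pi/n)\}\le C_1n.$$

Consider the part of the annulus where $|x\cos(j\pi/n)+y\sin(j\pi/n)|\le\eta/n$ for some $j$. It has measure at least $c\eta$, and on it $Pf_s\ge c_1n/\eta$. The constants $c_1$ and $C_1$ are absolute. Choosing $\eta$ small, we get $\|P(I-T_t)f_s\|_q\ge cn$. By (5.1), this norm is at most $C\|R_nf_s\|_q$. □

Lemma 5.2 gives $\|R_n\|_q\ge cn^\alpha$ for $q\le2$. Since $R_n$ is self-adjoint, the same holds for $q>2$. Theorem 1.1 is proved.

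## 6. Rates under angular smoothness

The operator $\mathcal L$ has eigenvalues $1+m+\nu^2$. Its semigroup $W_u=e^{-u\mathcal L}$ is given by

$$W_uf(z)=e^{-u}\,\mathbb E f\big(e^{-u+i\sqrt{2u}\,\xi}z+\sqrt{1-e^{-2u}}\,Z\big),\tag{6.1}$$

with independent $\xi\sim N(0,1)$ and $Z\sim\Phi$. In particular, $\|W_u\|_q\le e^{-u}$. We obtain rates by interpolating Theorem 1.1 with an $L^2$ estimate for this semigroup.

PROOF OF THEOREM 1.2. (1) *Upper bounds.* We claim that

$$\|(I-R_n)W_u\|_2\le Ce^{-n\sqrt u}.\tag{6.2}$$

On frequencies $|\nu|>n/2$, the norm of $W_u$ is at most $e^{-un^2/4}\le e^{1-n\sqrt u}$. For $|\nu|\le n/2$, the vectors $(I-R_n)e_{m\nu}$ lie in different blocks and are orthogonal. By (2.3), their squared norms satisfy

$$1-\frac{b_{m\nu}}{[b_{m\nu}]}\le\min\Big\{1,\sum_{j\ne0}e^{-n^2j^2/(m+1)}\Big\}\le Ce^{-n^2/(m+1)}.$$

Multiplying by $e^{-2u(m+1)}$ and maximizing over $m$ proves (6.2).

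By (2.8) and Theorem 1.1, $\|(I-R_n)W_u\|_q\le Cn^\alpha e^{-\vartheta n\sqrt u}$. Now

$$\mathcal L^{-p/2}=\frac1{\Gamma(p/2)}\int_0^\infty u^{p/2-1}W_u\,du,$$

so $\|(I-R_n)\mathcal L^{-p/2}\|_q\le Cn^{\alpha-p}$. Averaging over rotations gives (6.2) for $\bar R_n$. The same argument then gives the bound $Cn^{-p}$ for the averaged fit.

(2) *Lower bounds.* We have $\bar R_ne_{nn}=e_{nn}/2$ and $\mathcal Le_{nn}=(1+n+n^2)e_{nn}$. This gives the lower bound $cn^{-p}$ for $\bar R_n$, and hence for $R_n$. It remains to treat $R_n$ when $q\ne2$ and $n$ is large.

Put $\Lambda=(I+n^{-2}\mathcal L)^a$, with an integer $a>p/2$. The moment inequality for generators of bounded semigroups [Haase (2006)] gives, for every exponent in $(1,\infty)$,

$$\|\mathcal L^{p/2}\Lambda^{-1}\|\le Cn^p,\qquad \|g\|^2\le C\|\Lambda g\|\,\|\Lambda^{-1}g\|.\tag{6.3}$$

So it suffices to show that $\|(I-R_n)\Lambda^{-1}\|_q\ge cn^\alpha$.

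Take $f_s$ from Lemma 5.2, put $g=(I-R_n)f_s$, and let $q_*=\min(q,q')$. Then $\|g\|_{q_*}\ge cn$. Since $f_s=T_{s/2}f_{s/2}$ is radial, (2.6) gives $\|\Lambda f_s\|_{q_*}\le Cn^{1-\alpha}$. If $q<2$, testing on $\Lambda f_s$ finishes the proof.

If $q>2$, we test the adjoint $\Lambda^{-1}(I-R_n)$ on $f_s$. The function $R^{(j)}f_s$ has frequency $2nj$, so

$$\Lambda R^{(j)}f_s=R^{(j)}T_{s/2}\big(1+4j^2+n^{-2}(I+\mathcal N)\big)^aT_{s/4}f_{s/4}.$$

Summing over $j$ by Lemma 5.1 and (2.6) gives $\|\Lambda g\|_{q'}\le Cn$. By (6.3), $\|\Lambda^{-1}g\|_{q'}\ge cn$. Since $\|f_s\|_{q'}\le Cn^{1-\alpha}$, the result follows. □

PROOF OF COROLLARY 1.3. For Lipschitz $f$, (6.1) gives $\|f-W_uf\|_q\le C(f,q)\min(1,\sqrt u)$. Hence $\int_0^\infty u^{-1-p/2}(f-W_uf)\,du$ converges in $L^q(\Phi)$ for $0<p<1$. Comparing coefficients shows that it is a nonzero constant times $\mathcal L^{p/2}f$. Apply Theorem 1.2 with $\alpha<p<1$.

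For the last assertion, $d\mu/d\Phi\in L^b(\Phi)$ for some $b>1$. Hölder's inequality gives $\|g\|_{L^2(\mu)}\le C(\mu)\|g\|_{2b'}$. □

## 7. Unequally spaced directions

For any $\Theta$ there is a polynomial of degree $n$ whose $n$ projections all vanish. Dilating it, while keeping its leading terms, changes it only by a ridge sum. We show that a suitable dilation greatly reduces its $L^q$ norm unless the directions are very evenly spread. Put

$$\Omega(w)=\prod_{j=1}^n(1-e^{2i\theta_j}w)=\sum_{k=0}^na_kw^k,\qquad M(\rho)=\max_{|w|=\rho}|\Omega(w)|,$$

and let $G=\sum_ka_kJ_{k,n-k}$. By (2.2), $P_\varphi G$ contains the factor $\Omega(e^{-2i\varphi})$, which vanishes at every $\varphi=\theta_j$. Hence $R_\Theta G=0$.

**LEMMA 7.1.** *If $q>2$, then $\|G\|_q\ge c\,n^{-3/4}M(\alpha)^{\alpha/18}(q/2)^{n/2}\|G\|_2$.*

PROOF. The function $|\Omega(w)|^2(1+|w|^2)^{-n}$ is invariant under $w\mapsto1/\bar w$. It therefore attains its maximum at some radius $\rho_*\in[0,1]$. By (2.1) and the beta integral, with $dw$ denoting area,

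$$\|G\|_2^2=2^n(n+1)!\int_{\mathbb C}\frac{|\Omega(w)|^2}{(1+|w|^2)^{n+2}}\frac{dw}\pi\le2^n(n+1)!\,\frac{M(\rho_*)^2}{(1+\rho_*^2)^n}.\tag{7.1}$$

For a lower bound in $L^q$, pair $G$ with the generating function $g=e^{s\bar z+tz-2st}$. Take $t=\frac12\gamma e^{i\varphi}$ and $s=\frac12\gamma\rho e^{-i\varphi}$, where $\gamma,\rho>0$. Then (2.1) and a Gaussian integral give

$$|\langle G,g\rangle|=\gamma^n|\Omega(\rho e^{2i\varphi})|,\qquad\|g\|_{q'}=e^{q'\gamma^2D/8},\qquad D=1+\rho^2-2\alpha\rho.$$

Optimize over $\varphi$ and take $\gamma^2=4n/(q'D)$. Hölder's inequality yields

$$\|G\|_q^2\ge M(\rho)^2\Big(\frac{4n}{eq'D}\Big)^n.$$

Combine this with (7.1), Stirling's formula and the identity $4/(qq')=1-\alpha^2$. The result is

$$\frac{\|G\|_q^2}{(q/2)^n\|G\|_2^2}\ge c\,n^{-3/2}\,\Xi,\qquad\Xi=\frac{M(\rho)^2}{M(\rho_*)^2}\Big(\frac{(1-\alpha^2)(1+\rho_*^2)}{1+\rho^2-2\alpha\rho}\Big)^n.$$

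Take $\rho=\max(\alpha,\rho_*)$. There are three cases.

If $\rho_*\ge\alpha$, then $2\rho_*/(1+\rho_*^2)\ge2\alpha/(1+\alpha^2)$. This gives $\Xi\ge(1+\alpha^2)^n$.

If $\alpha/3\le\rho_*<\alpha$, then $M(\alpha)\ge M(\rho_*)$. This gives $\Xi\ge(1+\alpha^2/9)^n$.

If $\rho_*<\alpha/3$, apply Harnack's inequality to $\log M(\alpha)-\log|\Omega|$ on $|w|<\alpha$. Since $\Omega(0)=1$, it gives $M(\rho_*)\le M(\alpha)^{1/2}$. Hence $\Xi\ge M(\alpha)$.

Finally, $1\le M(\alpha)\le(1+\alpha)^n$ and $(1+\alpha)^{\alpha/9}\le1+\alpha^2/9$. So $\Xi\ge M(\alpha)^{\alpha/9}$ in all three cases. □

PROOF OF THEOREM 1.4. The case $q=2$ is trivial, and by duality we may assume $q>2$. Put $\lambda=\sqrt{q/2}$ and $f(z)=\lambda^nG(z/\lambda)$. The polynomial $f-G$ has degree less than $n$. By a Vandermonde argument it is a sum of the form (1.1). Therefore

$$f-R_\Theta f=G.\tag{7.2}$$

Let $g$ be any polynomial of degree at most $n$. Cramér's inequality $|H_m(x)|\le C\sqrt{m!}\,e^{x^2/4}$ and Cauchy–Schwarz give $|g(z)|e^{-|z|^2/4}\le Cn\|g\|_2$. Consequently,

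$$\|g(\cdot/\lambda)\|_q^q=\frac{\lambda^2}{2\pi}\int\big(|g|e^{-|z|^2/4}\big)^q\,dx\,dy\le(Cn\|g\|_2)^q.\tag{7.3}$$

Thus $\|f\|_q\le Cn\lambda^n\|G\|_2$. By (7.2) and Lemma 7.1,

$$2\|R_\Theta\|_q\ge\|I-R_\Theta\|_q\ge c\,n^{-2}M(\alpha)^{\alpha/18}.$$

The coefficient of $w^k$ in $\log\Omega(w)$ is $-k^{-1}\sum_je^{2ik\theta_j}$. Carathéodory's inequality bounds its modulus by $2\alpha^{-k}\log M(\alpha)$. This proves (1.2).

For the second assertion, note that $\mathcal L[g(\cdot/\lambda)]=(\mathcal L_\lambda g)(\cdot/\lambda)$, where $\mathcal L_\lambda=\mathcal L+(1-\lambda^{-2})\Delta$. By (2.1) and (2.2), $\mathcal L_\lambda$ preserves polynomials of degree at most $n$ and has $L^2$ norm at most $Cn^2$ on them. For an integer $a\ge p/2$, (7.3) gives

$$\|\mathcal L^{p/2}f\|_q\le\|\mathcal L^af\|_q\le Cn^{2a+1}\lambda^n\|G\|_2.$$

Normalize $f$ and use (7.2) and Lemma 7.1 again. □

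## 8. Interpretation and cautionary notes

*Ripples.* The difference $R_nf-\bar R_nf$ is the part of the fit that depends on the arbitrary orientation of the directions. For radial $f$ it is exactly the nonradial part of the fit, so it measures the ripples that DJ observed. Theorem 1.2 shows that this part does not affect the worst-case rate in $L^2$. In every other $L^q$ it determines that rate, at a cost of $n^\alpha$.

*Truncation of the profiles.* To count coefficients, DJ restrict the profiles to polynomials of degree at most $m$. The resulting operator $\Pi_mR_n$ is unstable, since it agrees with $\Pi_m$ on $f=|x|$. Our positive results concern unrestricted profiles.

*Sensitivity to spacing.* Let $\theta_j=j\pi/n+\delta\sin(2\pi j/n)$, with $\delta=n^{-1}\log^2n$. All gaps equal $(1+O(\delta))\pi/n$. Yet $\sum_je^{2i\theta_j}=-n\delta+O(n\delta^2)$, so for $q\neq 2$ the norm grows faster than any power of $n$. This is a worst-case statement, and the bad function depends on $\Theta$.

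*Scope.* The fits here are population fits, with no noise and no sampling error. The constants depend on $q$, and nothing is claimed for $q=1$ or $q=\infty$.

## 9. Further and related work

*Extensions.* Theorem 1.4 gives a necessary condition for stability. We have not shown that equal spacing minimizes the norm, or that $\|R_\Theta\|_q\ge cn^\alpha$ for every $\Theta$. Nor do we know whether polynomial stability is possible in higher dimensions.

*Tomography and ridge approximation.* Logan and Shepp (1975) found the least-squares ridge fit for equally spaced directions on the disc. Davison and Grünbaum (1981) treated weights and arbitrary directions. Oskolkov (2007) compared free and equally spaced directions, and Rieder and Faridani (2003) proved optimal rates for filtered backprojection. The error analysis in these papers is in $L^2$. The closest result we know in another norm is that of Xu (2006). He bounded the uniform norm of a polynomial reconstruction from $n$ projections on the disc by $O(n\log n)$. That is a different operator, and on the disc the exponential instability of polynomial fits does not arise.

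*Sources of the methods.* Averaging over orientation is the rotational analog of cycle spinning [Coifman and Donoho (1995)]. The piecewise function in Lemma 3.1 resembles the test functions that Dragičević (2011) used to show that (3.1) is sharp. The factor $(q/2)^{n/2}$ in Lemma 7.1 is the hypercontractive constant for holomorphic polynomials [Janson (1983)]. Theorem 1.4 parallels the classical fact that polynomial interpolation is exponentially unstable unless the nodes have the equilibrium distribution [see Walsh (1935)].

## REFERENCES

CARBONARO, A., DRAGIČEVIĆ, O. and KOVAČ, V. (2023). Sharp $L^p$ estimates of powers of the complex Riesz transform. *Math. Ann.* **386** 1081–1125.

COIFMAN, R. R. and DONOHO, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics. Lecture Notes in Statist.* **103** 125–150. Springer, New York.

COWLING, M. G. (1983). Harmonic analysis on semigroups. *Ann. of Math.* **117** 267–283.

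DAVISON, M. E. and GRÜNBAUM, F. A. (1981). Tomographic reconstruction with arbitrary directions. *Comm. Pure Appl. Math.* **34** 77–120.

DONOHO, D. L. and JOHNSTONE, I. M. (1989). Projection-based approximation and a duality with kernel methods. *Ann. Statist.* **17** 58–106.

DRAGIČEVIĆ, O. (2011). Some remarks on the $L^p$ estimates for powers of the Ahlfors–Beurling operator. *Arch. Math.* **96** 463–471.

DRAGIČEVIĆ, O., PETERMICHL, S. and VOLBERG, A. (2006). A rotation method which gives linear $L^p$ estimates for powers of the Ahlfors–Beurling operator. *J. Math. Pures Appl.* **86** 492–509.

FRIEDMAN, J. H. and STUETZLE, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.* **76** 817–823.

HAASE, M. (2006). *The Functional Calculus for Sectorial Operators.* Birkhäuser, Basel.

JANSON, S. (1983). On hypercontractivity for multipliers on orthogonal polynomials. *Ark. Mat.* **21** 97–110.

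KALTON, N. J. and WEIS, L. (2001). The $H^\infty$-calculus and sums of closed operators. *Math. Ann.* **321** 319–345.

LOGAN, B. F. and SHEPP, L. A. (1975). Optimal reconstruction of a function from its projections. *Duke Math. J.* **42** 645–659.

MEYER, P.-A. (1984). Transformations de Riesz pour les lois gaussiennes. In *Séminaire de Probabilités XVIII. Lecture Notes in Math.* **1059** 179–193. Springer, Berlin.

OSKOLKOV, K. I. (2007). Linear and nonlinear methods of relief approximation. *Contemp. Math. Fundam. Directions* **25** 126–148.

POLLARD, H. (1948). The mean convergence of orthogonal series. II. *Trans. Amer. Math. Soc.* **63** 355–367.

RIEDER, A. and FARIDANI, A. (2003). The semidiscrete filtered backprojection algorithm is optimal for tomographic inversion. *SIAM J. Numer. Anal.* **41** 869–892.

STEIN, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton Univ. Press.

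WALSH, J. L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain.* Amer. Math. Soc., New York.

XU, Y. (2006). A new approach to the reconstruction of images from Radon projections. *Adv. in Appl. Math.* **36** 388–420.

ZYGMUND, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge Univ. Press.
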